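# Outlier-Robust Tropical SVMs via Degree Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Allamigeon, Boïté, Gaubert and Molfessis recently reduced hard-margin tropical support vector machines to mean-payoff games. They left open how to tolerate outliers and how to introduce slack variables. We answer both questions for tropical polynomial classifiers in any fixed dimension $d$, at the price of a constant-factor increase in degree. For arbitrary data and any number of classes, we compute a classifier of degree $O(ds/\varepsilon)$ that makes at most $1+\varepsilon$ times as many errors as the best classifier of degree $s$. The factor is $2+\varepsilon$ for margin violations and, up to an arbitrarily small additive term, for the sum of slack variables. With the recent polynomial algorithms for mean-payoff games, the running time is polynomial in the input size, $s$ and $1/\varepsilon$. Degree $(1+\delta)s$ already gives a constant factor. This is nearly tight: in dimension three, no constant factor is achievable with degree $s+s^{1-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$. Finally, we obtain a degree-independent approximation factor for classical binary polynomial classifiers in fixed dimension, again with a constant-factor increase in degree.

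## 1 Introduction

Real data sets are rarely separable, so a classification method must decide which points to give up on. Classical SVMs do this with slack variables. Minimizing the number of errors itself is much harder, and cannot be approximated within any constant factor for halfspaces of unrestricted dimension [3].

**Motivation: Beyond Separable Data.** A tropical polynomial is a maximum of affine functions with integer slopes. It cuts space into convex cells, and labelling the cells gives a piecewise-linear classifier. Every ReLU network with integer weights classifies in this way [17]. The degree controls the complexity of the model: degree $s$ in dimension $d$ allows $\binom{s+d}{d}$ cells. We ask whether one can efficiently compete with the best classifier of degree $s$ when the labels are arbitrary.

**Previous Work on Tropical SVMs.** The model is due to Gärtner and Jaggi [9]. Tang, Wang and Yoshida [14] gave hard- and soft-margin linear programs for prescribed sector assignments, and Yoshida et al. [16] studied generalization. Allamigeon, Boïté, Gaubert and Molfessis [2] removed the search over assignments by expressing the hard margin as the spectral radius of a Shapley operator. They extended this to tropical polynomials, and identified outliers and the lack of slack variables as the main limitations of the method.

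Mean-payoff games have since been solved in strongly polynomial time by OpenAI, with explicit bounds given by Comin [6]. This settles the separable case. For non-separable data, generic methods such as subsampling [12] or discarding minimal non-separable subsets lose a factor comparable to the number of parameters, here about $s^d$. Polynomial regression [11] trades degree for noise tolerance, but its guarantees are additive and, for threshold functions, rest on distributional assumptions. We know of no earlier efficient method for these classifiers whose approximation factor is independent of the degree.

**From Error Locators to Tropical Multipliers.** A spectral criterion can impose a separate error budget on every cell, but it does not control a sum over cells. The best classifier may concentrate its errors in one unknown cell, so equal budgets waste a factor equal to the number of cells.

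We remove this waste by multiplying the unknown optimal classifier by a second tropical polynomial, whose cells share its errors equally. The product makes the same predictions. Its monomials lie in a sumset, which is barely larger than the support of the multiplier when the multiplier has high degree. Equal budgets are then almost lossless.

The unknown multiplier is inspired by the error locator of Berlekamp–Welch decoding [15] and by polynomial partitioning [10]. The equipartition lemma is a discrete form of a theorem of Aurenhammer, Hoffmann and Aronov [4]. The passage from min-max inequalities to games is standard [1].

**Contributions.**

1. For any monomial sets $A$ and $B$, we compute in polynomial time a classifier supported on $A+B$ whose error count is at most $|A+B|/|B|$ times the optimum on $A$. Margin violations and slack variables cost essentially one more factor of two.
2. In fixed dimension, this gives a factor $1+\varepsilon$ with degree $O(s/\varepsilon)$, together with a distribution-free generalization bound.
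3. We show that, unless $\mathrm{P}=\mathrm{NP}$, any constant factor requires an almost linear increase in degree, already in dimension three.
4. We prove an analogue for classical binary polynomial classifiers, with a factor close to $2^d+1$.

Section 2 fixes the model, and Section 3 states the main theorem. Section 4 gives the algorithm. Section 5 treats the role of the degree, Section 6 treats classical classifiers, and Section 7 lists open questions. The appendices contain the remaining proofs.

## 2 Tropical Classification Preliminaries

**Tropical Polynomials.** A tropical polynomial with finite support $A\subset\mathbb Z^d$ is a function
$$f(x)=\max_{\alpha\in A}\big(\langle\alpha,x\rangle-a_\alpha\big),\qquad x\in\mathbb R^d .$$
An exponent attaining the maximum is a *winner* at $x$. The tropical product of polynomials with supports $A$ and $B$ is their ordinary sum. It has support $A+B=\{\alpha+\beta:\alpha\in A,\beta\in B\}$.

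*Degree $s$* means support $A_s=\{\alpha\in\mathbb N^d:|\alpha|\le s\}$, where $|\alpha|=\sum_j\alpha_j$. These are the homogeneous monomials of [2] in $d+1$ variables, with the last variable set to zero.

**Classifiers and Margins.** With $K\ge2$ classes, a classifier supported on $A$ is a vector $a\in\mathbb R^{A\times[K]}$. It defines one polynomial per class, and a margin:
$$f_k(x)=\max_{\alpha\in A}\big(\langle\alpha,x\rangle-a_{\alpha,k}\big),\qquad \mu_a(x,y)=f_y(x)-\max_{k\ne y}f_k(x).$$
A labelled point $(x,y)$ is an *error* if $\mu_a(x,y)\le0$.

*Pruning* keeps, for each exponent, one class with the smallest coefficient. The result is a classifier in the sense of [2]: a tropical hyperplane in feature space with one class per sector. Pruning never decreases a positive margin, because the monomial attaining $f_y(x)$ is kept and the other $f_k$ can only drop. Conversely, on finite data, a missing monomial is simulated by a large coefficient. The two models therefore have the same optimal error count.

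**Margin Requirements.** A *requirement* is a triple $z=(x,y,\gamma)$ with $\gamma\in\mathbb R$. It is *violated* if $\mu_a(x,y)\le\gamma$. For a multiset $Z$ of requirements, let $\mathrm{OPT}(A)$ be the least number violated by a classifier supported on $A$. Taking $\gamma=0$ counts errors, and taking $\gamma>0$ also counts points inside the margin.

**Gaps and Charges.** As in multi-class SVMs [7], we add the required margin to the scores of the wrong classes. For an index $i=(\alpha,k)$, put
$$\Phi(z)_i=\langle\alpha,x\rangle+\gamma\,\mathbf 1[k\ne y],\qquad g_i(z)=\max_j\big(\Phi(z)_j-a_j\big)-\big(\Phi(z)_i-a_i\big).$$
The *gap* $g_i(z)$ is the Hilbert distance from $\Phi(z)$ to sector $i$. We say that $z$ is *charged* to $i=(\alpha,k)$ if $k\neq y$ and $g_i(z)=0$. A requirement is violated exactly when it is charged to some index.

## 3 Spectral Framework for Soft Margins

**Constructing the Trimmed Operator.** Fix a support $E$, the index set $I=E\times[K]$, and an integer budget $r\ge0$. The tropical projection onto the single point $\Phi(z)$ is
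$$P_z(a)_i=\min_{j\in I}\big(\Phi(z)_i-\Phi(z)_j+a_j\big)=a_i-g_i(z).$$
The class operators of [2] are maxima of such projections. We skip the $r$ largest terms. For $i=(e,k)$, define
$$T_r(a)_i=\max\nolimits_{r+1}\{P_z(a)_i:\ z=(x,y,\gamma)\in Z,\ y\ne k\}.\tag{1}$$
Here $\max_{r+1}$ is the $(r+1)$-st largest value counted with multiplicity, or $-\infty$ if there are at most $r$ values.

The map $T_r$ is monotone and commutes with adding a constant, so it is a Shapley operator. For $\kappa>0$, the definition gives
$$T_r(a)\le a-\kappa\iff\text{for each } i=(e,k),\text{ at most $r$ requirements have } y\ne k\text{ and } g_i(z)<\kappa .\tag{2}$$
Write $\rho(T_r)=\inf\{\lambda:\exists a\in\mathbb R^I,\ T_r(a)\le\lambda+a\}$. By (2), $\rho(T_r)<0$ if and only if some classifier charges at most $r$ requirements to every index.

**Main Theorem: Degree Lifting.** On an enlarged support, this local criterion controls the total loss.

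**Theorem 1** (Degree Lifting)**.** *Let $A,B\subset\mathbb Z^d$ be finite and nonempty, and put $R=|A+B|/|B|$. Given $n$ rational requirements, Algorithm 2 returns a classifier supported on $A+B$. It is deterministic and runs in time polynomial in $K$ and in the bit size of the requirements and of the lists $A$ and $B$.*

*(1) Errors: If every threshold $\gamma$ is zero, the classifier makes at most $R\cdot\mathrm{OPT}(A)$ errors.*

*(2) Margin Violations: For arbitrary thresholds, it violates at most $2R\cdot\mathrm{OPT}(A)$ requirements.*

*(3) Slack Variables: For $n$ rational labelled points and a rational $\gamma>0$, let*
$$H(a)=\sum_{(x,y)}\max\big(0,\gamma-\mu_a(x,y)\big),$$
*and let $H^*$ be its infimum over classifiers supported on $A$. For rational $\varepsilon,\eta\in(0,1]$, repeated runs of Algorithm 2 give a classifier supported on $A+B$ with $H\le(2R+\varepsilon)H^*+\eta$. The time is polynomial also in $1/\varepsilon$ and $\log(1/\eta)$.*

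*Proof Sketch.* Let $f_1,\dots,f_K$ be optimal on $A$. Choose a polynomial $h$ with support $B$ whose cells share the violated requirements equally. The polynomials $f_k+h$ have the same margins as the $f_k$, and each of their cells lies inside a cell of $h$. Every index is therefore charged about $\mathrm{OPT}(A)/|B|$ times at most.

The trimmed operator finds some classifier meeting this budget, without knowing $f_k$ or $h$. At each of the $|A+B|$ exponents, at most two classes can be charged, and only one when $\gamma=0$. To make the budget divisible, we replace each point by many slightly translated copies and keep the best translation at the end.

Appendix A gives the full argument.

**Limitations.** The output uses more monomials than the classifier it competes with, and Theorem 4 shows that this is unavoidable. A factor close to one requires a number of monomials exponential in $d$. Margins are preserved in feature space, so the resulting input-space margin bound is divided by the larger degree. The polynomial in the running time is large, and we make no claim about practical speed.

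## 4 Algorithm

**Testing a Budget with a Game.** In a mean-payoff game, players Min and Max move a token along the weighted edges of a directed graph, and Min pays the long-run average weight. We use the following result.

> **Fact** ([6, Theorem 1], refining work of OpenAI). The values and optimal positional strategies of a mean-payoff game with integer weights can be computed in deterministic polynomial time.

**Algorithm 1** Budget Test

**Input:** Requirements, a support $E$, a budget $r$, and a rational $\kappa>0$.

1. Create a vertex for each index $i\in I$.
2. For each pair $(z,i)$, create a Min vertex with an edge of weight $\Phi(z)_i-\Phi(z)_j$ to each index $j$.
3. Compute each order statistic in (1) by a sorting network. Its min and max gates become Min and Max vertices, with edges of weight zero to their arguments.
4. Give index $i$ a single edge, of weight $\kappa$, to the gate computing $T_r(a)_i$. If that coordinate is $-\infty$, give it a loop of weight zero instead.
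5. Solve the game. If some value is positive, report failure.
6. Otherwise fix an optimal positional strategy for Min. Let $a_i$ be the largest weight of a path starting at $i$, the empty path included.

**Output:** A solution of $T_r(a)\le a-\kappa$, if one exists.

**The Complete Algorithm.** Scaling points, thresholds and coefficients by one positive number preserves all violations. We may therefore assume that the requirements are integral.

**Algorithm 2** Lifted Tropical SVM

**Input:** A multiset $Z$ of $n$ integral requirements, and supports $A$ and $B$.

1. Put $E=A+B$, $N=|E|$ and $M=2nN|B|^2+1$.
2. Put $u=(1,D,\dots,D^{d-1})$, where $D=1+\max_{\beta,\beta'\in B}\|\beta-\beta'\|_\infty$.
3. Put $U=1+\max_{\alpha,\alpha'\in A}|\langle\alpha-\alpha',u\rangle|$ and $\Lambda=2KNUM$. Put $\xi_j=ju/\Lambda$ for $1\le j\le M$.
4. Form the integral multiset $Z'=\{(\Lambda(x+\xi_j),y,\Lambda\gamma):(x,y,\gamma)\in Z,\ 1\le j\le M\}$.
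5. Find the least $r\in\{0,\dots,nM\}$ for which Algorithm 1 succeeds on $Z'$ and $E$ with $\kappa=1/(KN)$. Call its output $c$.
6. Add $k\kappa/(2K)$ to each $c_{e,k}$.
7. Form the classifiers $c^{(j)}_{e,k}=c_{e,k}/\Lambda-\langle e,\xi_j\rangle$ for $1\le j\le M$.

**Output:** The classifier $c^{(j)}$ that violates the fewest requirements of $Z$.

The approximation guarantee does not depend on the game solver. For $A=A_s$, $B=A_t$ and fixed $d$, the scaled game weights are polynomial in $n,K,s,t$ and the magnitude of the data. The classical algorithm of Zwick and Paterson [18] then already gives pseudo-polynomial time, the type of bound obtained in [2].

## 5 Degree, Accuracy and Generalization

**An Approximation Scheme.** Take $A=A_s$ with $s\ge1$, and $B=A_t$. Then $A+B=A_{s+t}$, and
$$R=\binom{s+t+d}{d}\Big/\binom{t+d}{d}=\prod_{j=1}^d\Big(1+\frac{s}{t+j}\Big).\tag{3}$$

**Corollary 2.** *Theorem 1 holds against all classifiers of degree $s$ with either of the following choices:*

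*(1) $R\le1+\varepsilon$ and output degree $s+\lceil 2ds/\varepsilon\rceil$, for any $\varepsilon\in(0,1]$. The support has at most $(4d/\varepsilon)^d|A_s|$ exponents.*

*(2) $R\le(1+1/\delta)^d$ and output degree $s+\lfloor\delta s\rfloor$, for any $\delta>0$.*

*Proof.* By (3), $R\le(1+s/(t+1))^d$. This gives (2), and it gives $R\le e^{\varepsilon/2}\le1+\varepsilon$ in (1). The size bound follows from $|A_{s+t}|\le(1+t/s)^d|A_s|$. □

For fixed $d$, the time in (1) is polynomial in the input size, $s$ and $1/\varepsilon$. If $s\ge d^2$, then $|A_s|\ge(1+d)^d$. In that regime, for fixed $\varepsilon$, the time is polynomial in the input size and $|A_s|$ even when $d$ grows.

**Competing with ReLU Networks.** The *path norm* of a network is the sum, over all input-output paths, of the product of the absolute weights. A ReLU network with integer weights, real biases and path norm at most $s$ is a classifier of degree $s$, possibly with missing monomials.

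To see this, follow [17] and write each unit as $F-G$, where $F$ and $G$ have degree at most the path norm up to that unit. Inputs have this form. Integer combinations preserve it, and $\mathrm{ReLU}(F-G)=\max(F,G)-G$. For outputs $F_k-G_k$, the polynomials $f_k=F_k+\sum_{l\ne k}G_l$ have degree at most $s$ and the same margins.

Corollary 2 therefore competes with all such networks, whatever their depth and width.

**Generalization.** For a distribution on labelled points, let $L$ denote the probability of an error. Let $L_s^*$ be its infimum over classifiers of degree $s$.

**Corollary 3.** *Let $\varepsilon\in(0,1]$. Apply Corollary 2(1) with accuracy $\varepsilon/7$ to $n$ independent samples from any distribution, and prune the result. Let $N\le(28d/\varepsilon)^d|A_s|$ be the size of its support. With probability at least $1-\delta$,*
$$L\le(1+\varepsilon)L_s^*+O\!\left(\frac{N\log(nNK)+\log(1/\delta)}{\varepsilon n}\right).$$

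*Proof.* On $2n$ points, the errors of a pruned classifier are determined by its $N$ labels and by the signs of at most $nN^2$ affine functions of its coefficients. There are thus at most $S=K^N(2nN^2+1)^N$ error patterns.

Let $L_n$ be the empirical error and put $\Delta=(\log S+\log(8/\delta))/n$. The relative deviation bound [5, Theorem 5.1] states that, with probability at least $1-\delta/2$, all these classifiers satisfy $L-L_n\le2\sqrt{L\Delta}$. Hence $L\le(1+\varepsilon/7)L_n+O(\Delta/\varepsilon)$.

Fix a classifier of degree $s$ with error probability at most $L_s^*+1/n$. By Chernoff's bound, its empirical error is at most $(1+\varepsilon/7)L_s^*+O(\Delta/\varepsilon)$ with probability at least $1-\delta/2$. Combine the two bounds with Corollary 2 and $(1+\varepsilon/7)^3\le1+\varepsilon$. □

**The Lift Is Necessary.** In fixed dimension, Corollary 2(2) gives a constant factor with degree $1.01s$. A polynomially smaller increase does not suffice.

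**Theorem 4** (Hardness Below Linear Lifting)**.** *Fix $\varepsilon\in(0,1)$, and let $d=3$ and $K=2$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $s$ and the input size always finds a classifier of degree at most $s+s^{1-\varepsilon}$ with at most $2^{(\log s)^{1-\varepsilon}}\,\mathrm{OPT}(A_s)$ errors.*

The proof, in Appendix B, uses a checkerboard to consume almost all of the available degree. Most cells are then forced into a cubic grid, whose coefficients simulate a monotone circuit.

## 6 Connection to Classical SVMs

Multiplying a classical polynomial by a square preserves its sign away from the zeros of the square. This gives a counterpart of Theorem 1 for the polynomial kernel. Labels are now $y=\pm1$, and a real polynomial $p$ errs at $(x,y)$ if $yp(x)\le0$.

**Theorem 5** (Classical Lifting)**.** *Let $\mathrm{OPT}^{\mathrm{cl}}_s$ be the least number of errors of a real polynomial of degree at most $s$ on a rational sample in $\mathbb R^d$. For any integer $t\ge0$, one can find a polynomial of degree at most $s+2t$ with at most*
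$$\Big(1+\big(2+\tfrac{s}{t+1}\big)^d\Big)\,\mathrm{OPT}^{\mathrm{cl}}_s$$
*errors, in time polynomial in the input size and $\binom{s+2t+d}{d}$.*

The algorithm discards minimal non-separable subsets at the higher degree. Appendix C shows that every polynomial of degree $s$ errs on a fixed fraction of each such subset.

The factor $2^d$ comes from squaring the multiplier, which doubles its degree. A tropical multiplier never changes a prediction, so it need not be squared. This is why the tropical factor can approach one.

## 7 Discussion and Future Work

A constant-factor increase in degree lets the spectral method control a global loss, with a guarantee that does not deteriorate as the degree grows. Several questions remain:

- Can one obtain $(1+\varepsilon)\mathrm{OPT}(A_s)$ errors and degree $(1+\varepsilon)s$ at the same time?
- Is the factor two in Theorem 1(2) necessary?
- Can the exponential dependence on $d$ in the factor of Theorem 5 be removed?

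A practical implementation would also need to avoid the many translated copies used in Algorithm 2.

## A Proof of Theorem 1 (Degree Lifting)

**Lemma 6.** *Algorithm 1 succeeds if and only if $T_r(a)\le a-\kappa$ has a real solution, and it then returns one. If the requirements are integral and $1/\kappa$ is an integer, the returned coordinates are multiples of $\kappa$.*

*Proof.* Suppose $a$ is a solution. Let $\pi(v)$ be the value of gate $v$ at $a$, and let $\pi(i)=a_i$ at index vertices. Let Min choose a minimizing argument at each of her gates. Every remaining edge $v\to v'$ of weight $w$ satisfies $\pi(v)\ge w+\pi(v')$. No remaining cycle has positive weight, so all game values are nonpositive.

Conversely, suppose all values are nonpositive. An optimal positional strategy of Min leaves no positive cycle. The largest path weight $\pi(v)$ from $v$ is therefore finite, and $\pi(v)\ge w+\pi(v')$ on every remaining edge. Let $a$ be the restriction of $\pi$ to $I$. By induction through the circuit, the value of each gate $v$ at $a$ is at most $\pi(v)$. The edge leaving $i$ then gives $a_i\ge\kappa+T_r(a)_i$. The last assertion holds because all edge weights are multiples of $\kappa$. □

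**Lemma 7.** *For integral requirements and any $a\in\mathbb R^I$, there is $a'\in\mathbb R^I$ such that every gap that is positive under $a$ is at least $1/|I|$ under $a'$.*

*Proof.* For each pair $(z,i)$ with positive gap, choose $j$ with $g_j(z)=0$. Then
$$a_i-a_j>\Phi(z)_i-\Phi(z)_j .$$
The right-hand sides are integers, so along any cycle of these constraints they sum to at most $-1$. A simple cycle has at most $|I|$ constraints. After $1/|I|$ is added to every right-hand side, no cycle has a positive sum. The resulting system of weak difference constraints therefore has a solution $a'$. □

**Lemma 8** (Equipartition)**.** *For any finite multiset $X\subset\mathbb R^d$, there is a tropical polynomial $h$ with support $B$ in which each exponent is the unique winner at no more than $|X|/|B|$ points of $X$.*

*Proof.* Consider the convex piecewise-linear function
$$G(b)=\sum_{x\in X}\max_{\beta\in B}\big(\langle\beta,x\rangle-b_\beta\big)+\frac{|X|}{|B|}\sum_{\beta\in B}b_\beta .$$
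Bounding each maximum below by the average shows that $G$ is bounded below, so it has a minimizer $b$. If some $\beta$ were the unique winner at more than $|X|/|B|$ points, a small increase of $b_\beta$ would decrease $G$. □

The next lemma is the core of the argument. We use the notation of Algorithm 2 and write $\mathrm{OPT}=\mathrm{OPT}(A)$.

**Lemma 9** (Spreading the Violations)**.** *Some classifier supported on $A+B$ charges each index with at most*
$$r^*=\big\lfloor \mathrm{OPT}\cdot\big(M/|B|+|B|\big)\big\rfloor$$
*requirements of $Z'$.*

*Proof.* Scaling preserves charges, so we work with the unscaled copies $(x+\xi_j,y,\gamma)$.

*An optimum that survives translation.* Take an optimal classifier on $A$, and call the requirements it violates *bad*. Apply Lemma 7 to it to obtain $a$. Since $|A|\le N$, every requirement that is not bad has gap at least $1/(KN)$ to all indices of the wrong classes. Translation by $\xi_j$ changes a gap by at most $UM/\Lambda=1/(2KN)$. Hence $a$ violates only copies of bad requirements.

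*The multiplier.* Let $X$ be the multiset of the $M\cdot\mathrm{OPT}$ locations of these copies. Take $h(x)=\max_{\beta\in B}(\langle\beta,x\rangle-b_\beta)$ from Lemma 8.

By the choice of $D$, the numbers $\langle\beta,u\rangle$ for $\beta\in B$ are distinct. On a line in direction $u$, the function $h$ is thus a maximum of $|B|$ affine functions with distinct slopes. It has ties at fewer than $|B|$ points of that line. So fewer than $|B|$ copies of each bad requirement have several winners. Each $\beta$ is therefore a winner, unique or not, at no more than $r^*$ points of $X$.

*The product.* Define
$$c_{e,k}=\min\{a_{\alpha,k}+b_\beta:\ \alpha\in A,\ \beta\in B,\ \alpha+\beta=e\}.$$
For a copy $z$ located at $x'$, the largest score under $c$ is the largest score under $a$ plus $h(x')$. Fix an index $(e,k)$ and a pair $(\alpha,\beta)$ attaining the minimum above. Then
$$g^{c}_{(e,k)}(z)=g^{a}_{(\alpha,k)}(z)+\big(h(x')-\langle\beta,x'\rangle+b_\beta\big),$$
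and both terms are nonnegative.

Suppose $z$ is charged to $(e,k)$. Both terms then vanish. The first shows that $a$ violates $z$, so $z$ is a copy of a bad requirement. The second shows that $\beta$ is a winner at $x'$. There are at most $r^*$ such copies. □

**Lemma 10.** *Suppose the coefficients $c_{e,1},\dots,c_{e,K}$ are distinct. Then at most two indices with exponent $e$ receive any charge. If all thresholds are zero, at most one does.*

*Proof.* Suppose two classes have smaller coefficients at $e$ than class $k$. For a requirement with label $y\ne k$, one of these two classes differs from $y$. It receives the same bonus $\gamma$ as $k$, so its score is strictly larger. Thus $(e,k)$ is never charged. When $\gamma=0$ there is no bonus, and one class with a smaller coefficient suffices. □

*Proof of Theorem 1.* Apply Lemma 7 to the classifier of Lemma 9 on the integral multiset $Z'$. By (2), the inequality $T_{r^*}(c)\le c-\kappa$ is solvable. By Lemma 6, step 5 finds a budget $r\le r^*$ and a solution whose coordinates are multiples of $\kappa$.

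Step 6 makes the coefficients at each exponent distinct, and changes every gap by less than $\kappa$. By (2), each index is then charged at most $r$ times. Let $\theta=1$ in part (1) and $\theta=2$ in part (2). By Lemma 10, $c$ violates at most $\theta Nr^*$ requirements of $Z'$.

The classifier $c^{(j)}$ violates a requirement exactly when $c$ violates its $j$-th copy. Averaging over $j$, the number $V$ of violations of the output satisfies
$$V\le\frac{\theta Nr^*}{M}\le\frac{\theta N\cdot\mathrm{OPT}}{|B|}+\frac{2nN|B|}{M}<\frac{\theta N\cdot\mathrm{OPT}+1}{|B|}.$$
Since $V|B|$ is an integer, $V\le\theta R\cdot\mathrm{OPT}$. The algorithm solves at most $nM+1$ games, each of polynomial bit size. This proves parts (1) and (2).

For part (3), put $H'=\max(H^*,\eta)$ and $C=\lceil4Rn/\varepsilon\rceil$. Taking all $f_k$ equal shows that $H^*\le n\gamma$. Try every power of two $\delta$ between $\varepsilon\eta/(2n)$ and $\varepsilon\max(\gamma,\eta)$. One of them satisfies
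$$\frac{\varepsilon H'}{2n}<\delta\le\frac{\varepsilon H'}{n}.$$
For each $\delta$, run Algorithm 2 on the requirements $(x,y,\gamma-j\delta)$ for $1\le j\le C$. Keep the output with the least $H$.

A point with slack $\zeta$ violates exactly $\min(C,\lfloor\zeta/\delta\rfloor)$ of its requirements. Hence $\mathrm{OPT}(A)\le H^*/\delta$. For the value of $\delta$ singled out above, part (2) gives
$$V\le 2RH^*/\delta<C .$$
No point violates all $C$ of its requirements. Therefore
$$H\le\delta(V+n)\le2RH^*+\varepsilon H'\le(2R+\varepsilon)H^*+\eta .\qquad\square$$

## B Proof of Theorem 4 (Hardness Below Linear Lifting)

We reduce from Minimum Monotone Satisfying Assignment: given a circuit of AND and OR gates, find a satisfying assignment with the fewest true inputs. For every fixed $\varepsilon'>0$, this is NP-hard to approximate within $2^{(\log Q)^{1-\varepsilon'}}$ on circuits of size $Q$ [8].

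Assume fan-in two. Number the gates, inputs included, by $1,\dots,Q$, so that gate 1 is the output and children have larger numbers than their parents. An OR gate $u$ with children $v,v'$ gives the *rule* $(u;v,v')$. An AND gate gives the two rules $(u;v,v)$ and $(u;v',v')$.

A set of gates is *closed* if, for every rule $(u;v,v')$, it contains $v$ or $v'$ whenever it contains $u$. The inputs in a closed set containing gate 1 form a satisfying assignment.

Put $q=6Q$. Choose a multiple $s$ of $3q$, polynomial in $Q$, with $s^\varepsilon\ge2592q^3$. Put $t=\lfloor s^{1-\varepsilon}\rfloor$. Partition $\{0,\dots,s/3-1\}^3\subset A_s$ into $\nu=(s/(3q))^3$ *boxes*, each a translate of $\{0,\dots,q-1\}^3$.

Throughout this appendix, classifiers are pruned. A point is then correct exactly when all its winners carry its label. We repeatedly use the following fact, obtained by adding two score inequalities:
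$$\alpha\text{ the unique winner at }x,\quad \alpha'\ne\alpha\text{ a winner at }x'\quad\Longrightarrow\quad\langle\alpha'-\alpha,x'-x\rangle>0 .\tag{4}$$

**The Checkerboard.** The *colour* of $\beta\in A_s$ is the parity of $|\beta|$. Its eight *anchors* are the points $\beta+\{\pm\frac14\}^3$, labelled with this colour.

Call a box *rigid* for a classifier if there is $\delta\in\mathbb Z^3$ such that, for every $\beta$ in the box, $\beta+\delta$ is the unique winner at all anchors of $\beta$.

**Lemma 11.** *Suppose a classifier of degree $s+t$ is correct and has a unique winner at every anchor. Then at least $\nu/2$ boxes are rigid.*

*Proof.* The anchors lie on at most $12(s+1)^2$ axis-parallel lines. Follow one such line in direction $e_j$. Its steps alternate between *inner* steps, which join anchors of the same $\beta$, and *outer* steps, which change the colour.

By (4), the $j$-th coordinate of the winner increases whenever the winner changes. In particular, it increases at every outer step. So the winner at any anchor of $\beta$ is coordinatewise at least $\beta$.

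At the last anchor of the line we have $|\beta|=s$. The degree bound then shows that the $j$-th coordinate of the winner there is at most $\beta_j+t$. Call a step *irregular* if it is inner and changes the winner, or outer and increases the $j$-th coordinate by at least two. Each line has at most $t$ irregular steps. The total is at most
$$12(s+1)^2t\le48s^2t\le\frac{s^3}{54q^3}=\frac{\nu}{2}.$$

At least $\nu/2$ boxes therefore have no irregular step between their anchors. In such a box, the eight anchors of $\beta$ share a winner $w(\beta)$. For neighbours $\beta$ and $\beta+e_j$, the vector $k=w(\beta+e_j)-w(\beta)$ has $k_j=1$.

Choose anchors $x$ of $\beta$ and $x'$ of $\beta+e_j$ with $(x'-x)_j=\frac12$ and $(x'-x)_i=-\frac12\operatorname{sign}(k_i)$ for $i\ne j$. By (4), $1-\sum_{i\ne j}|k_i|>0$, so $k=e_j$. Thus $w(\beta)-\beta$ is constant on the box. □

In a rigid box, put $p_\beta=\frac12\|\beta\|_2^2-a_{\beta+\delta}$. Up to a term independent of $\beta$, the score of $\beta+\delta$ at $x$ is $p_\beta-\frac12\|x-\beta\|_2^2$.

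**Lemma 12.** *Let $x$ lie in the convex hull of a rigid box. Every winner at $x$ has the form $\beta+\delta$, with $\beta_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ for all $j$.*

*Proof.* Let $v+\delta$ be a winner. Let $\beta_j$ be the point of $[\lfloor x_j\rfloor,\lceil x_j\rceil]$ nearest to the integer $v_j$. Then $\langle v-\beta,x-\beta\rangle\le0$. By convexity, $\beta+\delta$ is the unique winner at $\beta$. Hence (4) forces $v=\beta$. □

Lemma 12 provides two tests on the coefficients of a rigid box.

- *Edge test.* Let $\beta,\beta'$ be neighbours and let $|\omega|<\frac12$. Label the point $\frac12(\beta+\beta')+\omega(\beta'-\beta)$ with the colour of $\beta$. It is correct if and only if $p_\beta-p_{\beta'}>\omega$.
- *Square test.* Label the centre of a unit square with the colour of one diagonal. It is correct if and only if the maximum of $p$ on that diagonal exceeds the maximum on the other diagonal.

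**The Circuit.** Every box receives the same layout, described here in local coordinates. Each gate $v$ has a *wire*, which contains the row $\{(i,v,0):0\le i<q\}$. To *tap* $v$ at an unused abscissa $i$, add the column $\{(i,j,1):1\le j\le Q\}$ to its wire.

For each rule $(u;v,v')$, tap $v,u,v'$ at fresh abscissae $i,i+1,i+2$. Add $(i+2,Q+1,1)$ and $(i+1,Q+1,1)$ to the wire of $v'$. One diagonal of the square $\{i,i+1\}\times\{Q,Q+1\}\times\{1\}$ now meets the wires of $v$ and $v'$. The other consists of a point on the wire of $u$ and a point on no wire. Add the square test favouring the first diagonal.

For each input $m$, tap gates $1$ and $m$ at fresh abscissae $i$ and $i+1$. Add the edge test
$$p_{(i,Q,1)}-p_{(i+1,Q,1)}>\tau,\qquad \tau=\frac1{32Q}.$$
We call it the *light point* of $m$.

At most $6Q$ abscissae are used, and the wires are disjoint and connected. Finally, for every ordered pair of neighbours $\beta,\beta'$ on the same wire, add the edge test $p_\beta-p_{\beta'}>-\tau/(Qq^3)$.

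The data set contains each light point once. It contains $\nu Q$ copies of every anchor and of every other test point. Its size is polynomial in $Q$.

**Lemma 13.** *If the circuit has a satisfying assignment with $\ell$ true inputs, then $\mathrm{OPT}(A_s)\le\nu\ell$.*

*Proof.* On the wire of $v$ in every box, set $p=2\tau\,(v+Q\cdot\mathbf 1[v\text{ is true}])$. Set $p=0$ elsewhere on $A_s$, so that $0\le p\le\frac18$. Give each exponent $\beta$ its colour and the coefficient $\frac12\|\beta\|_2^2-p_\beta$.

At an anchor of $\beta$, this exponent beats every other by at least $\frac14-\frac18$. All anchors are therefore correct, and all boxes are rigid with $\delta=0$. The wire tests hold because $p$ is constant on wires.

In each rule, the children have larger numbers than $u$, and one of them is true if $u$ is true. So the square tests hold. For a false input $m$, the difference in its light test is $2\tau(1+Q-m)>\tau$. Only light points of true inputs can be errors. □

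**Lemma 14.** *From a classifier of degree $s+t$ with $V$ errors, one can compute in polynomial time a satisfying assignment with at most $2V/\nu$ true inputs.*

*Proof.* If $V\ge\nu Q$, set all inputs to true. Otherwise only light points are errors. For the analysis, perturb the coefficients slightly so that all data points have unique winners. This creates no new error. By Lemma 11, some rigid box contains at most $2V/\nu$ of the original errors.

In this box, $p$ varies by less than $\tau/Q$ along each wire. Let $P_v$ be its maximum on the wire of $v$, and put
$$S=\{v:\ P_v\ge P_1-(v-1)\tau/Q\}.$$
The square test of a rule $(u;v,v')$ gives $\max(P_v,P_{v'})>P_u-\tau/Q$. Since $v,v'\ge u+1$, the set $S$ is closed, and it contains gate 1.

For an input $m\in S$, the difference in its light test is at most $P_1-P_m+\tau/Q\le\tau$. Its light point is therefore an error. By monotonicity, the inputs whose light points are errors in this box form a satisfying assignment. Checking every box finds such an assignment. □

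*Proof of Theorem 4.* By Lemmas 13 and 14, an algorithm as in the statement would approximate Minimum Monotone Satisfying Assignment within $2\cdot2^{(\log s)^{1-\varepsilon}}$. Since $\log s=O(\log Q)$, this is below $2^{(\log Q)^{1-\varepsilon/2}}$ for large $Q$. By [8], $\mathrm P=\mathrm{NP}$. □

## C Proof of Theorem 5 (Classical Lifting)

For a finite family $W$ of points of $\mathbb R^d$, let $h_W(k)$ be the dimension of the space of restrictions to $W$ of polynomials of degree at most $k$. The following inequality is a weak form of Macaulay's growth bound [13].

**Lemma 15.** *The ratio $h_W(k)/\binom{k+d}{d}$ is nonincreasing in $k$.*

*Proof.* Use the graded lexicographic order. Call $\alpha$ *standard* if, on $W$, the monomial $x^\alpha$ is not a linear combination of smaller monomials. Divisors of standard monomials are standard. The set
$$\Delta_k=\{(k-|\alpha|,\alpha):\ \alpha\text{ standard},\ |\alpha|\le k\}\subset\mathbb N^{d+1}$$
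has $h_W(k)$ elements.

If $v\in\Delta_{k+1}$ and $v_i>0$, then $v-e_i\in\Delta_k$. Hence
$$(k+1)h_W(k+1)=\sum_{v\in\Delta_{k+1}}\sum_iv_i\le\sum_{w\in\Delta_k}\sum_i(w_i+1)=(k+d+1)h_W(k).$$
This is the claimed inequality. □

*Proof of Theorem 5.* Call a subsample *separable* if some polynomial of degree at most $s+2t$ makes no error on it. Linear programming decides this. While the remaining sample is not separable, find an inclusion-minimal non-separable subsample $W$ and discard it. Then return a separator of what remains.

Fix a discarded $W$. By Gordan's theorem, there is a nonzero $\lambda\ge0$ such that
$$\sum_{(x,y)\in W}\lambda_{x,y}\,y\,P(x)=0\qquad\text{whenever }\deg P\le s+2t .\tag{5}$$
Minimality forces all entries of $\lambda$ to be positive. Together with Carathéodory's theorem, it also gives $|W|\le h_W(s+2t)+1$.

Let $p^*$ be optimal in degree $s$, and let $b$ be its number of errors on $W$. Suppose $b<h_W(t)$. Then some polynomial $q$ of degree at most $t$ vanishes at these errors but not on all of $W$. For $P=p^*q^2$, every term of (5) is nonnegative and at least one is positive, a contradiction. So $b\ge h_W(t)\ge1$.

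Lemma 15 now gives
$$|W|\le1+b\prod_{j=1}^d\frac{s+2t+j}{t+j}\le\Big(1+\big(2+\tfrac{s}{t+1}\big)^d\Big)\,b .$$
The discarded subsamples are disjoint and contain all errors of the output. Summing over them proves the theorem. □
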